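\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\sqf}{sqf}
\DeclareMathOperator{\rmd}{rem}
\DeclareMathOperator{\Conf}{Conf}

\begin{document}
\title{A square root law for the size of cylindrical algebraic decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A square root law for the size of CAD}
\institute{}
\maketitle

\begin{abstract}
The standard bound on the number of cells in a cylindrical algebraic decomposition (CAD) for polynomials of degree $d$ in $n$ variables has order $d^{2^n-1}$. It treats every root of every projection polynomial as real. We find the true order for random input, when the numbers of variables and polynomials are fixed and $d$ grows.

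For independent Kostlan polynomials, McCallum's algorithm (with redundant coefficients omitted) produces $\Theta(d^{(2^n-1)/2})$ cells on average. With probability tending to one, no sign-invariant CAD has smaller order. With $\ell$ equational constraints the optimal exponent is $\ell(2^{n-\ell+1}-1)/2$. Multivariate resultants attain it, whereas designating a full iterated resultant forces an exponent of at least $2^{n-2}$. The upper bounds extend to any input perturbed by Kostlan noise of relative size $\sigma\le1$, with $d$ replaced by $\min\{d^2,d\log(d/\sigma)\}$, and they are sharp for the worst such input. The results concern cell counts, not running time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{cylindrical algebraic decomposition} (CAD) partitions $\R^n$ into finitely many semi-algebraic cells, stacked over the cells of a CAD of $\R^{n-1}$. It is \emph{sign-invariant} for a set of polynomials if none of them changes sign within a cell, and \emph{truth-invariant} for a formula if the solution set is a union of cells. Collins devised CAD for real quantifier elimination \cite{Collins75}, and it now also underlies solvers for non-linear real arithmetic.

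In the worst case a CAD has size doubly exponential in $n$ \cite{DH88,BD07}. For $m$ polynomials of degree at most $d$, the usual analysis \cite{BDEMW16} of McCallum's algorithm \cite{McCallum98} bounds the number of cells by an expression with dominant term
\begin{equation}
\label{eq:classical}
(2d)^{2^n-1}m^{2^n-1}2^{2^{n-1}-1}.
\end{equation}
England and Davenport \cite{ED16} studied the factor that depends on $d$. They asked how far it falls in the presence of $\ell$ \emph{equational constraints} (ECs), that is, equations implied by the input formula. They sketched how replacing iterated resultants by Gr\"obner bases should bring the exponent down to order $\ell^22^{n-\ell}$. They also noted two limits of this kind of analysis. It counts all the complex roots of the projection polynomials, although only the real ones create cells. And it says nothing about the average case.

The present paper removes both limits, for fixed $n$ and $m$ and growing total degree $d$. We use the Kostlan distribution, the Gaussian model in which a univariate polynomial has $\sqrt d$ real roots on average \cite{EK95}. That fact cannot simply be applied to the projection polynomials. They are not Gaussian, they depend on one another, and each is evaluated at roots of the others. Their real roots may also be caused by non-real points of the input varieties. We prove that a square root law nevertheless holds for the whole decomposition. The expected numbers of cells are
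\begin{equation}
\label{eq:average}
\Theta\big(d^{(2^n-1)/2}\big)\qquad\text{and}\qquad\Theta\big(d^{\ell(2^{n-\ell+1}-1)/2}\big)
\end{equation}
for sign-invariance and for truth-invariance with $\ell$ ECs respectively. In the second case we assume that the rest of the formula can be met by strict inequalities. These orders hold both for an explicit algorithm and for the smallest CAD that exists.

The upper bounds need only a little randomness. Suppose an adversary chooses the input, to which Kostlan noise of relative size $\sigma\le1$ is then added. The largest expected size the adversary can obtain is (\ref{eq:average}) with $d$ replaced by
\begin{equation}
\label{eq:smoothed}
\min\{d^2,\ d\log(d/\sigma)\}.
\end{equation}
So noise of any size $d^{-O(1)}$ halves the exponent of $d$ in (\ref{eq:classical}), up to logarithmic factors. The full order is reached only when the noise is exponentially small in $d$. We also show that the degree growth criticised in \cite{ED16} has a real cost on average: using a whole iterated resultant as an EC leads to $\Omega(d^{2^{n-2}})$ cells, however many ECs there are.

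Section \ref{sec:cad} gives the background, the algorithm and the precise statements. In Section \ref{sec:roots} we describe the roots of projection polynomials in a way that does not depend on $d$, and use this to count the real ones. Section \ref{sec:example} contains a worked example. Section \ref{sec:complexity} derives the upper and lower bounds on cell counts, and Section \ref{sec:discussion} lists what remains open.

\section{CAD for random input}
\label{sec:cad}

\subsection{Terminology and conventions}

The variables are ordered $x_1\prec\dots\prec x_n$. A CAD of $\R^j$ is obtained from one of $\R^{j-1}$ by cutting the cylinder over each cell along finitely many disjoint graphs of continuous semi-algebraic functions. The graphs are \emph{sections} and the remaining pieces are \emph{sectors}. The open cells are the sectors over open cells. Our lower bounds apply to every CAD in this sense.

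A polynomial is \emph{order-invariant} on a set if its order of vanishing is constant there. Orders are additive and upper semicontinuous. Hence a product of non-zero polynomials is order-invariant on a connected set exactly when each factor is. We use the following case of \cite[Theorem 2]{McCallum98}.

\medskip\noindent\textbf{McCallum's theorem.}
\emph{Let $P\in\R[x_1,\dots,x_j]$ be monic of positive degree in $x_j$. Suppose its discriminant is non-zero and order-invariant on a connected analytic submanifold $Z\subseteq\R^{j-1}$. Then the real roots of $P$ over $Z$ are analytic functions with disjoint graphs and constant multiplicities, and $P$ is order-invariant on each graph.}
\medskip

Degree means total degree, and $\sqf$ denotes the squarefree part. The letters $c$ and $C$ denote positive constants which may change from line to line. These constants, and all quantities called \emph{bounded}, depend only on $n$, $m$ and any other data assumed bounded. They never depend on $d$ or on the input.

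A set has \emph{bounded complexity} if it is defined by boundedly many polynomials of bounded degree in boundedly many variables, with arbitrary coefficients. This property is preserved by quantifier elimination \cite{BPR06}. A complex variety of bounded complexity has boundedly many irreducible components. These have bounded complexity, as does the closure of its image under a polynomial map of bounded degree \cite{Heintz83}.

\subsection{Brief summary of earlier work}

Reduced projection for several ECs is due to McCallum \cite{McCallum01}. Its worst-case analysis was developed in \cite{ED16,EBD20}, and the use of multivariate resultants was examined further in \cite{DEMU}. For recent advances in projection theory see \cite{DEM26,MBM26}. Bus\'e and Mourrain \cite{BM09} interpreted the factors of twice-iterated resultants and discriminants through pairs of points. Wilson et al.\ \cite{WEBD14} modelled a CAD by a random tree of cell indices. We know of no earlier determination of the average or smoothed order of the cell count as $d$ grows.

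Square root laws are known for the real solutions of square systems \cite{SS93,EK95} and for Betti numbers of hypersurfaces (see \cite{GW14}). The closest result to ours is that of Lerario and Stecconi \cite{LS19}, on loci defined by the derivatives of a Kostlan map at one real point. The scale $\sqrt{d\log d}$ appears in the low-degree approximation theorems of \cite{DL22,BKL22}. Smoothed analysis was introduced in \cite{ST04}. Real roots of perturbed systems were counted in \cite{AW09}, as the number of variables grows.

CAD involves many points at once, which may collide and need not be real. For collisions we adapt the idea of Gass and Stecconi \cite{GS23} of interpolating by polynomials of bounded degree and then applying a B\'ezout bound; see also \cite{AL23}. We combine it with Taylor approximation in the manner of Yomdin \cite{YC04}. The lower bounds use the barrier method of Nazarov and Sodin \cite{NS09}, applied with peak polynomials as in \cite{GW14}.

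\subsection{The random model}

The polynomials of degree at most $d$ form a space of dimension $N=\binom{n+d}{n}$. Its \emph{Bombieri--Weyl norm} $\|\cdot\|$ makes the monomials $\binom d\alpha^{1/2}x^\alpha$ orthonormal, where $\binom d\alpha$ is the multinomial coefficient. The norm is invariant under unitary changes of homogeneous coordinates. A \emph{Kostlan polynomial} $g$ has independent standard real Gaussian coordinates in this basis. For $x\in\CC^n$ and any $h$ of degree at most $d$ we have
\begin{gather}
|h(x)|^2\le\|h\|^2(1+|x|^2)^d,\qquad \E|g(x)|^2=(1+|x|^2)^d,\label{eq:point}\\
\|h\|^2=\frac{n!\,N}{\pi^n}\int_{\CC^n}|h(x)|^2(1+|x|^2)^{-d-n-1}\,dx.\label{eq:integral}
\end{gather}

Our input is $f=(f_1,\dots,f_m)$, where
\begin{equation}
\label{eq:model}
f_i=f_i^0+g_i,\qquad\|f_i^0\|\le H.
\end{equation}
The $f_i^0$ are fixed real polynomials of degree at most $d$, and the $g_i$ are independent Kostlan polynomials. Put
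\[
L=\log(e+H),\qquad\delta=\min\{d,\sqrt{dL}\}.
\]
The average case is $H=0$, where $\delta=\sqrt d$. Since $\E\|g_i\|^2=N$, noise of relative size $\sigma\le1$ means $H=\sqrt N/\sigma$. Then $\delta^2$ has the order (\ref{eq:smoothed}).

We shall need polynomials concentrated near a point $z\in\CC^n$. For a bounded integer $\mu$ and $d\ge2\mu$ let
\[
u_z(x)=\bigg(\frac{1+\bar z\cdot x}{\sqrt{1+|z|^2}}\bigg)^{d-\mu}.
\]

\begin{lemma}
\label{lem:peak}
Let $x$ and $z$ lie in a ball of bounded radius about $0$.
\begin{enumerate}
\item[(a)] The ratio $|u_z(x)|/(1+|x|^2)^{d/2}$ is at most $e^{-cd|x-z|^2}$. If $|x-z|\le\frac12$ it is at least $c\,e^{-Cd|x-z|^2}$.
\item[(b)] If $R\ge d^{-1/2}$ and $|\alpha|\le\mu$ then $\|u_z(x)\,((x-z)/R)^\alpha\|\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|u_z(x)|^2=\big((1+|x|^2)(1-\varrho)\big)^{d-\mu}$, where
\[
\varrho=\frac{|x-z|^2+|(x-z)\wedge z|^2}{(1+|x|^2)(1+|z|^2)}
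\]
lies between $c|x-z|^2$ and $|x-z|^2$. This gives (a).

For (b) choose unitary homogeneous coordinates $X_0,\dots,X_n$ with $u_z=X_0^{d-\mu}$. The forms $x_j-z_jx_0$ are bounded combinations of $X_1,\dots,X_n$. So the homogenisation of $u_z\cdot(x-z)^\alpha$ is a bounded combination of monomials whose degree $i$ in $X_1,\dots,X_n$ satisfies $|\alpha|\le i\le\mu$. Such a monomial has norm $O(d^{-i/2})$. \qed
\end{proof}

\subsection{CAD with and without ECs}

We treat two problems together.
\begin{description}
\item[(S)] Find a CAD sign-invariant for $f_1,\dots,f_m$. Here we put $\ell=1$, $F_1=f_1\cdots f_m$ and $O=\emptyset$.
\item[(T)] For $1\le\ell\le\min(m,n)$, find a CAD truth-invariant for
\[
f_1=0\land\dots\land f_\ell=0\land\Phi.
\]
Here $\Phi$ is a Boolean combination of sign conditions on $f_{\ell+1},\dots,f_m$ which is true for at least one assignment of non-zero signs. We put $F_i=f_i$ for $i\le\ell$ and $O=\{\ell+1,\dots,m\}$.
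\end{description}
In both cases let $V\subseteq\CC^n$ be the zero set of $F_1,\dots,F_\ell$, and put
\[
k=n-\ell,\qquad x'=(x_1,\dots,x_k),\qquad v=\ell(2^{k+1}-1).
\]
Thus $v=2^n-1$ in problem (S).

For generic input the leading forms of the $F_i$ in $x_{k+1},\dots,x_n$ have constant coefficients and no common non-trivial zero. The projection $V\to\CC^k$ is then finite and flat. Its fibre $V_{x'}$, counted with multiplicity, has $\prod\deg F_i$ points and varies continuously with $x'$ and $f$. For a polynomial $h$ let
\[
\Nm(h)(x')=\prod_{p\in V_{x'}}h(p).
\]
By Poisson's formula this is, up to a non-zero constant, the multivariate resultant of $F_1,\dots,F_\ell,h$ in the last $\ell$ variables. Its degree is at most $\deg h\prod\deg F_i$.

\begin{algorithm}[ht]
\caption{CAD for generic input}
\label{alg:cad}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A generic instance of (S) or (T).}
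\Output{A CAD $\mathcal D$ solving it.}
\BlankLine
Set $Q_j(x',t):=\sqf\Nm(t-x_j)$ for $j=k+1,\dots,n$\;
Set $P_k:=\sqf\big(\prod_{j>k}\disc_tQ_j\cdot\prod_{i\in O}\Nm(f_i)\big)$\;
Set $P_{j-1}:=\sqf\disc_{x_j}P_j$ for $j=k,\dots,2$\;
Build a CAD of $\R^k$, lifting to $\R^j$ with respect to $P_j$\;
Over each of its cells, list the tuples of real root functions of $Q_{k+1},\dots,Q_n$ whose graphs meet $V$ over the sample point\label{step:list}\;
\For{$j=k+1,\dots,n$}{
Over each cell of $\R^{j-1}$ cut along the $x_j$-coordinates of the listed graphs that project onto it (if there are none, keep the whole cylinder)\;
}
\end{algorithm}

In Algorithm \ref{alg:cad} the discriminant of a polynomial of degree at most one is $1$. The polynomial $Q_j(x',x_j)$ is an EC with main variable $x_j$. It generates the radical of an elimination ideal, so it may also be obtained from a Gr\"obner basis, as proposed in \cite{ED16}.

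For (S), the discriminant of a product factors into the discriminants and pairwise resultants of its factors. So Algorithm \ref{alg:cad} builds McCallum's CAD, with the usual omission of the coefficients that follow a constant leading coefficient \cite[Remark 2]{EBD20}.

Let $\FF_d$ be the space of $m$-tuples of complex polynomials of degree at most $d$.

\begin{lemma}
\label{lem:correct}
There is a dense Zariski open set $U\subseteq\FF_d$ on which the $P_j$ and $Q_j$ may be taken monic in their last variables, with coefficients regular in $f$. For real $f\in U$, Algorithm \ref{alg:cad} is correct and
\begin{equation}
\label{eq:cells}
|\mathcal D|\le\sum_Z\big(1+2\ell\gamma(Z)\big)\le Cd^{\,v}.
\end{equation}
Here $Z$ runs over the cells of $\R^k$, and $\gamma(Z)$ is the number of real points of $V$ over any point of $Z$.
\end{lemma}
\begin{proof}
Run the projection over the field of rational functions in the coefficients of $f$. No $\Nm(f_i)$ with $i\in O$ is zero, so no $P_j$ is zero. An invertible complex linear substitution in $x_1,\dots,x_j$ commutes with the construction of $P_j$ up to a scalar, because these variables have so far been parameters. A suitable substitution makes the coefficient of $x_j^{\deg P_j}$ non-zero. But its effect on the generic input is that of an automorphism of the coefficient field. So that coefficient was already non-zero. Take $U$ so that the condition on leading forms holds and the whole construction specialises.

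By McCallum's theorem and induction, each cell $Z$ of $\R^k$ is a connected analytic submanifold on which $P_k$ is order-invariant. The theorem therefore applies to each $Q_j$ over $Z$. This settles (S).

For (T), let $p$ be a real point of $V$ over $a\in Z$, and let $\theta$ be the tuple of root functions through $p$. For $a'\in Z$ near $a$ there is a point of $V_{a'}$ near $p$. The multiplicity of $\theta_j$ is constant, so $\theta_j(a')$ is the only complex root of $Q_j(a',t)$ near $p_j$. That point is therefore $(a',\theta(a'))$. Hence $V$ meets the graph of $\theta$ in an open and closed subset, and so contains it. Thus the real part of $V$ over $Z$ is the union of the graphs listed in step \ref{step:list}. The $j$th coordinates of two such graphs agree everywhere or nowhere, so the final loop produces a CAD in which each graph is a cell.

Let $i\in O$. Near $a$, the function $\Nm(f_i)$ is a product of holomorphic functions, one for each distinct point of $V_a$, formed from the nearby points of the fibre. The order of the product is constant on $Z$, so the order of each factor is constant on $Z$ near $a$. On $Z$ the factor belonging to $p$ is a positive power of $f_i(a',\theta(a'))$. So $f_i$ vanishes everywhere or nowhere on the graph, and $\mathcal D$ is truth-invariant.

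Each of the last $\ell$ lifts adds at most $2\gamma(Z)$ cells over $Z$. Finally $\gamma(Z)\le Cd^\ell$, $\deg P_k\le Cd^{2\ell}$ and $\deg P_{j-1}\le(\deg P_j)^2$. The resulting exponent of $d$ is $\ell+2\ell(2^k-1)=v$. \qed
\end{proof}

\subsection{Statement of results}

Fix $n$, $m$ and one of the problems (S) and (T). Let the input be as in (\ref{eq:model}).

\begin{theorem}
\label{thm:upper}
For all $d$, $H$ and $f^0$, Algorithm \ref{alg:cad} almost surely solves the problem, and $\E|\mathcal D|\le C\delta^{\,v}$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $H=0$, or let $H\ge\sqrt N$. For each $d$ there is an $f^0$ with $\|f_i^0\|\le H$ for which the following holds. With probability tending to $1$ as $d\to\infty$, uniformly in $H$, every CAD solving the problem has at least $c\delta^{\,v}$ cells.
\end{theorem}

Together these give (\ref{eq:average}) and (\ref{eq:smoothed}). To compare with iterated resultants, let $\ell\ge2$ and propagate the ECs as in \cite{McCallum01}:
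\[
E_i^{(0)}=f_i,\qquad E_i^{(t)}=\res_{x_{n-t+1}}\big(E_t^{(t-1)},E_i^{(t-1)}\big)\quad(1\le t<i\le\ell).
\]
The last of them is $E=E_\ell^{(\ell-1)}\in\R[x_1,\dots,x_{k+1}]$.

\begin{theorem}
\label{thm:iterated}
Let $H=0$. With probability tending to $1$ as $d\to\infty$, every CAD of $\R^{k+1}$ sign-invariant for $E$ has at least $c\,d^{(2^n-2^{\ell-1})/2}$ cells.
\end{theorem}

The lifting algorithm of \cite{ED16} builds such a CAD when the whole of $E$ is designated as the lowest EC. The exponent in Theorem \ref{thm:iterated} is at least $2^{n-2}$, and it exceeds $v/2$ whenever $\ell\ge3$.

\section{Controlling the number of real roots}
\label{sec:roots}

\subsection{Projection polynomials as local conditions}

A root of $P_j$ records a coincidence among boundedly many points of $V$. We first express this without reference to $d$.

Let $\lambda_1,\dots,\lambda_s$ be affine forms on $\CC^\nu$, called \emph{nodes}, with repetitions allowed. For $w\in\CC^\nu$ put $q_w(t)=\prod_a(t-\lambda_a(w))$. Let $\rmd_wf$ be the componentwise remainder of $f$ modulo $q_w(x_1),\dots,q_w(x_n)$. It is linear in $f$ and polynomial in $w$. It lies in the space $\mathcal R_s$ of $m$-tuples of degree less than $s$ in each variable.

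\begin{definition}
A \emph{local condition} on $\CC^\nu$ is a set
\[
Y=\{(w,f)\in\CC^\nu\times\CC[x]^m:(w,\rmd_wf)\in Y^\circ\},
\]
with $Y^\circ\subseteq\CC^\nu\times\mathcal R_s$ Zariski closed, which is \emph{stable}: if $(w,f)\in Y$ then $(w,(u_1f_1,\dots,u_mf_m))\in Y$ for all polynomials $u_i$. It has \emph{bounded complexity} if $Y^\circ$ does. We write $Y_f=\{w:(w,f)\in Y\}$.
\end{definition}

Equations in $w$ alone are local conditions. So is $f_i(p)=0$, when the coordinates of $p$ are nodes. We may always enlarge the list of nodes, since the old remainder is the remainder of the new one. Hence local conditions are closed under finite unions, finite intersections and affine substitutions for $w$. These operations preserve bounded complexity.

Now let $d\ge ns$, and let $f^+$ consist of the terms of $f$ outside $\mathcal R_s$. The map $(w,f)\mapsto(w,\rmd_wf,f^+)$ is an automorphism of $\CC^\nu\times\FF_d$. It gives
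\begin{equation}
\label{eq:product}
Y\cap(\CC^\nu\times\FF_d)\;\cong\;Y^\circ\times(\text{a vector space}).
\end{equation}
So closures and irreducible components can be formed in $Y^\circ$, for all large $d$ at once. This gives two further operations.

First, we may \emph{saturate} $Y$ by an affine form in $w$, that is, delete the zero set of the form and take the closure. Stability is inherited by limits.

Second, each irreducible component $Y_1^\circ$ of $Y^\circ$ defines a local condition. To see that it is stable, multiply its members of degree at most $d$ by all $u$ of degree at most $d'$, and take remainders. The result is an irreducible subset of $Y^\circ$ containing $Y_1^\circ$, so it equals $Y_1^\circ$.

Let $P$ be a polynomial in $j$ variables with coefficients regular on $U$. A local condition $Y$ on $\CC^j\times\CC^e$ \emph{represents $P$ with $e$ extra parameters} if, over $U$, its projection to $\CC^j\times U$ is proper, has finite fibres and has image $\{P=0\}$.

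\begin{lemma}
\label{lem:witness}
For $1\le j\le k$ there is a local condition, independent of $d$, which for all large $d$ represents $P_j$ with $e_j=\ell\,2^{k-j+1}-1$ extra parameters.
\end{lemma}
\begin{proof}
We iterate a double point construction; compare \cite{Kleiman81,BM09}. Suppose $Y$ represents $P(x,t)$ with $e$ extra parameters $y$, where $P$ is monic in $t$ and squarefree for each $f\in U$. Form the condition
\[
(x,t,y,f)\in Y\quad\text{and}\quad(x,t',y',f)\in Y.
\]
Saturate it by $t-t'$ and then substitute $t'=t$. We claim that the resulting condition $Y'$ represents $\disc_tP$, with the $2e+1$ extra parameters $t,y,y'$.

Properness and finiteness follow from those for $Y$, because $P$ is monic. A point of $Y'$ over $U$ is a limit in which two distinct roots of $P$ merge, so the discriminant vanishes there. Conversely, let $t$ be a multiple root at $(x,f)$. Approach $x$ through points where the discriminant is non-zero, and choose two distinct roots tending to $t$. By properness their extra parameters converge along a subsequence. The limit lies in $Y'$, which proves the claim.

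The condition $p\in V$ represents each $Q_j$ with $\ell-1$ extra parameters. So $\disc_tQ_j$ is represented with $2\ell-1$. The condition $p\in V$, $f_i(p)=0$ represents $\Nm(f_i)$ with $\ell$ extra parameters, to which we add $\ell-1$ more that are required to be zero. The union of these conditions represents $P_k$. Now apply the claim repeatedly, noting that $e_{j-1}=2e_j+1$. \qed
\end{proof}

The rest of this section proves the following general square root law.

\begin{theorem}
\label{thm:local}
Let $Y$ be a local condition on $\CC^\nu$ of bounded complexity, such that $Y_f$ is finite for generic $f\in\FF_d$. Let $\pi:\CC^\nu\to\CC^b$ be a coordinate projection. There is a constant $c_0>0$ such that, if $L\le c_0d$, the input (\ref{eq:model}) satisfies
\[
\E\,\big|\pi(Y_f)\cap\R^b\big|\le C(dL)^{\nu/2}.
\]
\end{theorem}

Since $L\ge1$, a small choice of $c_0$ allows us to assume that $d$ is large.

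\subsection{Real roots with non-real causes}

In Theorem \ref{thm:local} only $\pi(w)$ is real. The other coordinates of $w$ are complex, and counting their real and imaginary parts separately would lose the saving. We therefore discard the points on which $\pi(w)$ does not actually depend. Those that remain turn out to be permuted by conjugation.

Put $r=ns$. Let $\Conf_t$ be the set of tuples $S=(p_1,\dots,p_t)$ of distinct points of $\CC^n$. The \emph{jet} $j_Sf$ lists the partial derivatives of order at most $r$ of all the $f_i$ at all the $p_a$. Let $J_t$ be the vector space of such lists. For large $d$, the jets of an element of $\FF_d$ at boundedly many distinct points can be prescribed arbitrarily.

\begin{lemma}
\label{lem:support}
In the setting of Theorem \ref{thm:local} there are boundedly many Zariski closed sets $W\subseteq\Conf_t\times J_t$ of bounded complexity, with $t$ depending on $W$, such that:
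\begin{enumerate}
\item[(a)] $\dim W\le\dim J_t$, and the projection of $W$ to $\Conf_t$ has dimension at most $\nu$;
\item[(b)] $W$ is preserved when the jets are multiplied componentwise by the jets of any holomorphic functions;
\item[(c)] for almost every real $f\in\FF_d$,
\[
\big|\pi(Y_f)\cap\R^b\big|\le C\sum_W\#\{S:\ (S,j_Sf)\in W,\ \bar S=S\text{ as sets}\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may treat the components of $Y$ separately, and ignore those that do not dominate $\FF_d$. So let $Y$ be irreducible and dominant. Over a dense Zariski open set $U'\subseteq\FF_d$ it is a finite unramified covering. By shrinking $U'$ we can avoid any given proper subvariety of $Y$. Locally on $U'$ we have holomorphic branches $w(f)$, and we put $x(f)=\pi w(f)$. Write $D_h$ for differentiation in a fixed direction $h\in\FF_d$.

\emph{The support of a root.}
Consider the $s^n$ \emph{grid points}, all of whose coordinates are nodes. Remove repetitions that hold identically on $Y$, and shrink $U'$ so that the rest are distinct. Suppose all derivatives of $h$ of order less than $r$ vanish on the grid. Then $\rmd_wh=0$, so $w$ stays constant when $f$ moves in the direction $h$. Consequently there is a unique expression
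\begin{equation}
\label{eq:support}
D_hx=\sum_p\sum_i\big(\chi_{p,i}(\partial)h_i\big)(p)\qquad(h\in\FF_d).
\end{equation}
Here $p$ runs over the grid, and the $\chi_{p,i}$ are $\CC^b$-valued polynomials of degree less than $r$. Their coefficients are rational functions on $Y$. Shrink $U'$ so that each coefficient is regular, and vanishes either identically or nowhere. Let $S=S(w)$ be the tuple of those grid points for which some $\chi_{p,i}$ is non-zero, and let $t$ be its length. Note that $S$ is an affine function of $w$.

\emph{The support moves only with its own jets.}
Suppose $j_Sh=0$ at some $f\in U'$. Then $D_hx=0$ there, and we claim that also $D_hS=0$. Differentiating (\ref{eq:support}) gives
\[
D_{h'}D_hx=\sum_{p\in S}\sum_i\Big(\big[D_{h'}\chi_{p,i}(\partial)+(D_{h'}p\cdot\partial)\,\chi_{p,i}(\partial)\big]h_i\Big)(p).
\]
The operators have order at most $r$, so this is zero for every $h'$. Second derivatives are symmetric, so the same expression with $h$ and $h'$ exchanged is zero too. The jet of $h'$ is arbitrary. We thus obtain the polynomial identities
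\[
D_h\chi_{p,i}(\zeta)+(D_hp\cdot\zeta)\,\chi_{p,i}(\zeta)=0.
\]
Choose $i$ with $\chi_{p,i}\ne0$. By the choice of $U'$ we have $\deg D_h\chi_{p,i}\le\deg\chi_{p,i}$. Comparing degrees gives $D_hp=0$, as claimed. It follows that the derivative of
\[
f\longmapsto(x,\,S,\,j_Sf)
\]
annihilates every $h$ with $j_Sh=0$. Its rank is therefore at most $\dim J_t$.

\emph{The set $W$.}
Let $W'\subseteq\CC^b\times\Conf_t\times J_t$ be the closure of
\[
\{(\pi w,\,S(w),\,j_{S(w)}f):\ (w,f)\in Y,\ S(w)\in\Conf_t\}.
\]
Reducing $f$ modulo the polynomials $q_w(x_j)^{r+1}$ changes neither this jet nor membership of $Y$. So the set is the same whether $f$ has any degree, degree at most $d$, or degree at most $ns(r+1)$. The first description and stability show that $W'$ is preserved by multiplication of jets. The second and the rank bound give $\dim W'\le\dim J_t$. The third shows that $W'$ has bounded complexity. Let $W$ be the closure of the projection of $W'$ that forgets $x$. It satisfies (a) and (b).

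Since $j_S$ is surjective, the triples $(x,S,f)$ with $(x,S,j_Sf)\in W'$ form a variety of dimension at most $\dim\FF_d$. So for generic $f$ there are finitely many pairs $(x,S)$. For each $S$ the values of $x$ form a finite set of bounded complexity, and hence number at most $C$.

\emph{Reality.}
Cover the real points of $U'$ by countably many balls on which the branches are defined. On each real ball $\operatorname{Im}x(f)$ is analytic, so it vanishes identically or on a null set. Thus for almost every real $f$, each real point of $\pi(Y_f)$ lies on a branch that is real for all nearby real inputs. For such a branch $D_hx$ is real whenever $h$ is. Conjugating (\ref{eq:support}) then gives a second expression for the same linear map, supported on $\bar S$. Jets on $S\cup\bar S$ are independent, so $\bar S=S$. This proves (c). \qed
\end{proof}

\subsection{Counting in one small box}

We use two facts about a semi-algebraic set $X\subseteq\R^a$ of bounded complexity and dimension at most $\nu$.
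\begin{description}
\item[(F1)] For $\rho\le1$, the part of $X$ in a ball of bounded radius is covered by $O(\rho^{-\nu})$ cubes of side $2\rho$ \cite[Chapter 5]{YC04}.
\item[(F2)] A subset of $X$ defined by sign conditions on boundedly many polynomials of degree $O(\Lambda)$, where $\Lambda\ge1$, has $O(\Lambda^\nu)$ connected components.
\end{description}
For real algebraic $X$, (F2) follows from the main theorem of \cite{BB12}. The general case reduces to this one. Indeed, any $\nu+1$ coordinates satisfy a non-trivial relation of bounded degree on $X$, and these relations define an algebraic set of dimension at most $\nu$.

\begin{lemma}
\label{lem:count}
Let $W^*\subseteq\R^a\times\R^q$ be semi-algebraic of bounded complexity and dimension at most $q$. Suppose its projection to $\R^a$ has dimension at most $\nu$. Let $A(\tau)\in\CC^q$ and $M(\tau)\in\CC^{q\times q}$ be holomorphic for $\max|\tau_i|<3$ and real for real $\tau$. Suppose that $|A|\le e^\Lambda$ with $\Lambda\ge1$, and that $M-I$ has operator norm at most $\frac12$. Then for a standard Gaussian $\xi\in\R^q$,
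\[
\E\,\#\{\tau\in[-1,1]^a:\ (\tau,A(\tau)+M(\tau)\xi)\in W^*\}\le C\Lambda^\nu.
\]
\end{lemma}
\begin{proof}
By Cauchy's estimates there are Taylor polynomials $A_0,M_0$ of degree $O(\Lambda)$ which approximate $A,M$ and their first derivatives to within $\frac14$ on $[-1,1]^a$. Put
\begin{align*}
\Gamma&=\{(\tau,\zeta)\in[-1,1]^a\times\R^q:\ (\tau,A_0(\tau)+M_0(\tau)\zeta)\in W^*\},\\
\Theta(\tau,\zeta)&=M(\tau)^{-1}\big(A_0(\tau)-A(\tau)+M_0(\tau)\zeta\big).
\end{align*}
Since $M_0$ is invertible, $\Gamma$ has dimension at most $q$, and the number to be averaged is the number of preimages of $\xi$ in $\Gamma$ under $\Theta$. We have $|\Theta|\ge c|\zeta|-C$, and the derivative of $\Theta$ is $O(1+|\zeta|)$. By the area formula the expectation is at most
\[
C\int_\Gamma(1+|\zeta|)^qe^{-c|\zeta|^2}\,d\mathrm{vol}_q.
\]
It suffices to show that the part of $\Gamma$ where $\zeta$ lies in a given unit cube has volume $O(\Lambda^\nu)$.

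By the Cauchy--Binet formula, this volume is at most the sum of the volumes of its projections to the coordinate $q$-planes, counted with multiplicity. Almost every fibre of such a projection is finite. Fix a finite fibre. Eliminate $\zeta$ from its description, treating the entries of $A_0$ and $M_0$ as free variables. The values of $\tau$ in the fibre are then described by boundedly many polynomials of bounded degree in $\tau$, $A_0(\tau)$ and $M_0(\tau)$. By (F2) there are $O(\Lambda^\nu)$ such values. For each of them the values of $\zeta$ form a finite set of bounded complexity. So the fibre has $O(\Lambda^\nu)$ points. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

Fix a set $W$ from Lemma \ref{lem:support}. The case $t=0$ is trivial. Otherwise fix also the permutation of $\{1,\dots,t\}$ by which conjugation acts on $S$. Call a pair consisting of $S$ and a jet \emph{symmetric} if conjugation acts on both by this permutation. For real $f$, the pairs $(S,j_Sf)$ to be counted are symmetric. Symmetric pairs are the real points for a real structure on $\Conf_t\times J_t$. We replace $W$ by its symmetric part. This is a semi-algebraic set for which (a) holds with real dimensions, and (b) holds for symmetric multipliers.

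\emph{Reduction to bounded points.}
Any $t$ points of complex projective space are avoided by some real hyperplane. By compactness there is a finite set of orthogonal changes of homogeneous coordinates, one of which moves any given $S$ into a fixed ball of $\CC^n$. Such a change replaces $f$ by $\lambda^d\cdot(f\circ\varphi)$, where $\varphi$ is a projective map and $\lambda$ is a real affine form. The new input is again of the form (\ref{eq:model}). Transporting $W$ by $\varphi$ and the chain rule preserves (a), (b) and bounded complexity. The factor $\lambda^d$ is absorbed by (b). So it is enough to count those $S$ whose points lie in a fixed ball.

Put $\rho=\sqrt{L/d}$. A symmetric $S$ has $nt$ real coordinates. By (F1) the relevant $S$ are covered by $O(\rho^{-\nu})$ cubes of side $2\rho$ in these coordinates. We show that each cube contributes $O(L^\nu)$ to the expectation. This proves the theorem, since $\rho^{-\nu}L^\nu=(dL)^{\nu/2}$.

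\emph{Clusters.}
Parametrise a cube affinely as $S(\tau)$, with $\tau\in[-1,1]^{nt}$. Measure distances in $\CC^n$ in the maximum norm. For complex $\tau$ with $\max|\tau_i|<3$, each point of $S(\tau)$ is within $6\rho$ of the corresponding point of $S(0)$.

Let $\beta\ge16$ be a constant, to be chosen below. Among the radii $R=\rho(2\beta)^i$ with $0\le i\le t^2$, there is one such that no two points of $S(0)$ have distance in $(R,2\beta R]$. The points then fall into clusters $G$ of diameter at most $R$, whose barycentres $z_G$ are at least $\beta R$ apart. Conjugation permutes the clusters. We have $1\le dR^2\le CL$. Once $\beta$ is fixed we take $c_0$ so small that $9\sqrt n\,R\le\frac12$. In the coordinates $y=(x-z_G)/R$, the points $y_a(\tau)$ of the cluster $G$ have all coordinates of modulus less than $7$.

\emph{Interpolation.}
Let $\Pi_G$ be the space of $m$-tuples of polynomials in $y$ of degree less than $(r+1)|G|$ in each variable. For a tuple $\psi$ holomorphic on $\max|y_j|\le8$, let $T_G\psi\in\Pi_G$ be its remainder modulo the polynomials $\omega_j(y_j)=\prod_{a\in G}(y_j-y_{a,j}(\tau))^{r+1}$. It is obtained by applying Hermite's formula
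\[
\psi\longmapsto\frac1{2\pi i}\oint_{|\zeta|=8}\psi(\zeta)\,\frac{\omega_j(\zeta)-\omega_j(y_j)}{(\zeta-y_j)\,\omega_j(\zeta)}\,d\zeta
\]
in each variable in turn. So $T_G\psi$ is holomorphic in $\tau$, even where points collide, and its coefficients are $O(\sup|\psi|)$. It has the same jets as $\psi$ at the points of the cluster. Also $T_G$ is the identity on $\Pi_G$.

Let $\Pi\cong\R^q$ consist of those $\xi=(\xi_G)\in\bigoplus_G\Pi_G$ with $\xi_{\bar G}=\overline{\xi_G}$, normed by their coefficients. Let $W^*$ be the set of real $(\tau,\xi)$ for which $S(\tau)$, together with the jets of $\xi_G((x-z_G)/R)$ at the points of each cluster $G$, lies in $W$. When the points are distinct, $\Pi$ maps linearly onto the symmetric jets. Hence
\[
\dim W^*\le\dim W+q-\dim J_t\le q,
\]
and $W^*$ satisfies the hypotheses of Lemma \ref{lem:count}.

\emph{Splitting the noise.}
Take $\mu=n(r+1)t$ and write $u_G=u_{z_G}$. For $\xi\in\Pi$ define the real tuple
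\[
h_\xi(x)=\sum_Gu_G(x)\,\xi_G\big((x-z_G)/R\big).
\]
By Lemma \ref{lem:peak}(b) there is a constant $c_1>0$ with $\|c_1h_\xi\|\le|\xi|$. We may therefore realise the noise as $g=g'+c_1h_\xi$. Here $\xi$ is standard Gaussian in $\Pi$, and $g'$ is an independent centred Gaussian with covariance at most that of $g$. Put
\[
A(\tau)=\Big(T_G\frac{f^0+g'}{c_1u_G}\Big)_G,\qquad M(\tau)\xi=\Big(T_G\frac{h_\xi}{u_G}\Big)_G.
\]
These lie in $\Pi$ for real $\tau$. The $G$-component of $A+M\xi$ has the same jets on its cluster as $f/(c_1u_G)$. So by (b),
\[
(S(\tau),j_{S(\tau)}f)\in W\quad\Longrightarrow\quad(\tau,A(\tau)+M(\tau)\xi)\in W^*.
\]

It remains to bound $M-I$ and $A$. The term of $h_\xi/u_G$ belonging to $G$ is $\xi_G$. Consider another cluster, whose barycentre is at distance $\beta'R$ from $z_G$, where $\beta'\ge\beta$. By Lemma \ref{lem:peak}(a) its term is at most
\[
C|\xi|\,\beta'^{\,\mu}\exp\big(dR^2(C-c\beta'^2)\big)
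\]
on $\max|y_j|\le8$, with constants independent of $\beta$. As $dR^2\ge1$, a large constant $\beta$ makes the norm of $M-I$ at most $\frac12$.

By (\ref{eq:point}) and Lemma \ref{lem:peak}(a), on $\max|y_j|\le9$ we have
\[
\E\,|(f^0+g')/u_G|^2\le C(1+H^2)\,e^{CdR^2}\le e^{CL}.
\]
The mean value inequality now gives $\E\sup|A|^2\le e^{CL}$. Put $\Lambda=1+\log^+\sup|A|$. By Markov's inequality $\Lambda$ exceeds $CL+z$ with probability at most $e^{-2z}$, for all $z\ge0$. Thus $\E\Lambda^\nu\le CL^\nu$. Apply Lemma \ref{lem:count} conditionally on $g'$ and then average over $g'$. The cube contributes $O(L^\nu)$, as required. \qed

\section{Worked Example}
\label{sec:example}

Consider (S) for one polynomial in $x\prec y\prec z$. In Lemma \ref{lem:witness} a zero of $P_2(x,y)$ has one extra parameter, a multiple root $z$ of $f$. A zero of $P_1(x)$ has three, namely $y,z,z'$, where $f=\partial_zf=0$ at both $(x,y,z)$ and $(x,y,z')$. So $P_1$, of degree $O(d^4)$, has $O(d^2)$ real roots on average.

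These points need not be real. Take
\[
f=(z^2+1)^2+x+yz.
\]
Over $x=y=0$ it has the double roots $\pm i$. The curve $P_2=0$ has two branches at the origin, with tangents $x\pm iy=0$. Hence $x=0$ is a root of $P_1$, although the real surface has no points near the $z$-axis. The pair $(x,y,z),(x,y,\bar z)$ depends on four real parameters, exactly as a pair of real points on a vertical line does. Lemma \ref{lem:support} shows that this balance persists through any number of projections.

Table \ref{tab:exp} lists some of the exponents given by the theorems. The first row has as many variables and ECs as the worked example of \cite{ED16}.

\begin{table}[ht]
\caption{Exponent of $d$ in the number of cells. The last three columns are averages for Kostlan input.}
\label{tab:exp}
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{cc|cccc}
$n$ & $\ell$ & Bound (\ref{eq:classical}) & Sign-invariant & Iterated resultant & Optimal for (T)\\
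\hline
4 & 3 & 15 & 7.5 & $\ge6$ & 4.5\\
6 & 5 & 63 & 31.5 & $\ge24$ & 7.5\\
8 & 6 & 255 & 127.5 & $\ge112$ & 21
\end{tabular}
\end{center}
\end{table}

\section{The effect on complexity}
\label{sec:complexity}

\subsection{The upper bound}

\begin{proof}[of Theorem \ref{thm:upper}]
Almost surely $f\in U$, so Lemma \ref{lem:correct} applies. If $L>c_0d$ then $\delta\ge cd$ and (\ref{eq:cells}) suffices. So assume $L\le c_0d$.

We choose sample points by a rule to which Theorem \ref{thm:local} applies. For $J\subseteq\{1,\dots,k\}$ and $\varepsilon\in\R^k$, let $X(J,\varepsilon)\subseteq\R^k$ be defined by
\[
P_j(x_1,\dots,x_{j-1},x_j-\varepsilon_j)=0\quad(j\in J),\qquad x_j=0\quad(j\notin J).
\]
Let $X^+(J,\varepsilon)$ be the set of real points of $V$ above $X(J,\varepsilon)$. Intersect the shifted conditions of Lemma \ref{lem:witness}, adding the condition $x\in V$ in the case of $X^+$. This writes each of the two sets as $\pi(Y_f)\cap\R^b$. The complexity of $Y$ is bounded independently of $\varepsilon$. The fibre $Y_f$ is finite for $f\in U$, because the $P_j$ are monic. The number of parameters is at most
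\[
\ell+\sum_{j=1}^k(1+e_j)=v.
\]
For $\varepsilon$ with positive entries let $\Sigma(\varepsilon)$ be the sum of $|X(J,\varepsilon')|+2\ell|X^+(J,\varepsilon')|$ over all $J$, and all $\varepsilon'$ with $\varepsilon'_j\in\{0,\pm\varepsilon_j\}$. Theorem \ref{thm:local} gives $\E\,\Sigma(\varepsilon)\le C\delta^{\,v}$, uniformly in $\varepsilon$.

Now fix a real $f\in U$. For small $\varepsilon_1$, every cell of the line contains $0$, a root of $P_1$, or a root shifted by $\pm\varepsilon_1$. Once $\varepsilon_1$ is fixed, the same holds in the stacks over these finitely many points for all small $\varepsilon_2$, and so on. Thus every cell of $\R^k$ meets one of the sets $X(J,\varepsilon')$, and (\ref{eq:cells}) gives
\[
|\mathcal D|\le\liminf_{a_1\to\infty}\cdots\liminf_{a_k\to\infty}\Sigma(1/a_1,\dots,1/a_k),
\]
where the $a_j$ run through the integers. Applying Fatou's lemma $k$ times completes the proof. \qed
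\end{proof}

\subsection{Inputs containing many local patterns}

Let $\kappa\ge\sqrt d$ be a scale and put $K=\lfloor\kappa/3\rfloor$. For $a\in\{1,\dots,K\}^j$, the \emph{box} with index $a$ is the subset of $\R^j$ on which the local coordinates $y=\kappa x-3a$ lie in $[-1,1]^j$. The boxes are disjoint and lie in $[0,2]^j$. A \emph{column} consists of the $K$ boxes of $\R^n$ above one box of $\R^{n-1}$.

A \emph{pattern} is an $m$-tuple $\Psi$ of real polynomials in $y$ of degree at most $2$. Fix a finite list of patterns and a constant $\eta>0$. A box \emph{shows} $\Psi$ if $\|f/u-\Psi\|_{C^2}<\eta$ on it, in local coordinates, for some smooth positive function $u$. This is an open condition on $f$. Call $f$ \emph{rich at scale $\kappa$} if, in every column, each pattern on the list is shown by at least $cK$ boxes. Constants may now depend on the list and on $\eta$.

\begin{lemma}
\label{lem:rich}
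Let $H=0$ or $H\ge\sqrt N$. There are an $f^0$ with $\|f_i^0\|\le H$ and a scale $\kappa\ge c\delta$ such that $f$ is rich at scale $\kappa$ with probability tending to $1$ as $d\to\infty$, uniformly in $H$.
\end{lemma}
\begin{proof}
We use Gaussian concentration \cite{Ledoux01}: a $B$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $z$ with probability at most $2e^{-z^2/2B^2}$.

\emph{The case $H=0$.}
Take $\kappa=\sqrt d$. Let $u_a$ be the polynomial $u_z$ with $\mu=2$ and $z$ the centre of box $a$. Write $|\cdot|_a$ for the $C^2$ norm on that box. By Cauchy's estimates and Lemma \ref{lem:peak}(a),
\[
|h/u_a|_a^2\le Cd^n\int|h(x)|^2(1+|x|^2)^{-d}\,dx,
\]
where the integral is over the complex polydisc of radius $2/\sqrt d$ about $z$. These polydiscs have bounded overlap. So (\ref{eq:point}) and (\ref{eq:integral}) give
\begin{equation}
\label{eq:sampling}
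\E\,|g/u_a|_a^2\le C,\qquad\sum_a|h/u_a|_a^2\le C\|h\|^2.
\end{equation}
Choose $C_1$ so that $|g/u_a|_a\le C_1$ with probability at least $\frac12$, and put $T=3C_1/\eta$. The tuple $h=Tu_a\Psi$ has bounded norm by Lemma \ref{lem:peak}(b). Translating a centrally symmetric set by $h$ multiplies its Gaussian measure by at least $e^{-\|h\|^2/2}$. Hence $|g/u_a-T\Psi|_a\le C_1$ with probability at least $c$.

Let $\psi$ be $1$ on $[0,C_1]$, zero on $[2C_1,\infty)$ and linear in between. Sum $\psi(|g/u_a-T\Psi|_a)$ over a column. The sum is at most the number of boxes in the column that show $\Psi$. Its mean is at least $cK$. By (\ref{eq:sampling}) and the Cauchy--Schwarz inequality it is $C\sqrt K$-Lipschitz in $g$. So it falls below half its mean with probability at most $2e^{-cK}$. Take a union bound over the patterns and the $K^{n-1}$ columns.

\emph{The case $H\ge\sqrt N$.}
Take $\kappa=c_2\delta$, with a small constant $c_2$ chosen below. Then $\kappa\ge\sqrt d$ for large $d$. Fix a smooth periodic map $\Psi^*:\R^n\to\R^m$ such that $\Psi^*(\kappa x)$ equals a pattern on each box, cycling through the list as $a_n$ increases.

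Identify $x$ with the point $(1,x)/\sqrt{1+|x|^2}$ of the unit sphere. Using fixed cut-off functions, extend $\Psi^*(\kappa x)$ from the image of $[0,2]^n$ to a smooth map on $\R^{n+1}$. We may give it fixed compact support, parity $(-1)^d$ and third derivatives $O(\kappa^3)$. By Jackson's theorem with derivatives \cite{BBL02}, there is a polynomial map of degree at most $D$ whose derivatives of order $j\le2$ differ from those of the extension by $O(\kappa^3/D^{3-j})$ near the sphere. Keep only its part of parity $(-1)^d$. Take $D=\lceil C_2\kappa\rceil$, with $C_2$ so large that the $C^2$ error on each box is below $\eta/2$. For small $c_2$ we have $D\le d/2$.

On the sphere this map is a sum of tuples $\mathcal Y_j$ of spherical harmonics, with $j\le D$ and $j\equiv d\pmod 2$. It therefore agrees there with the tuple of forms $h=\sum_j|X|^{d-j}\mathcal Y_j$ of degree $d$. The reproducing kernel of the Bombieri--Weyl norm is $(X\cdot X')^d$. The Funk--Hecke formula then gives (compare \cite{DL22})
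\[
\|h\|^2=\sum_j\frac{\|\mathcal Y_j\|_{L^2}^2}{b_j},\qquad
b_j=\frac{\Gamma(\frac{n+1}2)\;d!}{2^d\,\Gamma(\frac{d-j}2+1)\,\Gamma(\frac{d+j+n+1}2)},
\]
with $L^2$ taken for the uniform probability measure on the sphere. By Stirling's formula $b_0,b_1\ge cd^{-n/2}$. Also $b_{j+2}/b_j=(d-j)/(d+j+n+1)$. Since $h$ is bounded on the sphere,
\[
\|h\|\le Cd^{n/4}e^{CD^2/d}\le CH^{3/4}.
\]
The last step holds for small $c_2$, because $d^{n/4}\le CH^{1/2}$ and $D^2/d\le4C_2^2c_2^2L$.

So we may take $f^0=Th$ with $T=cH^{1/4}\ge cd^{n/8}$. With $u=T(1+|x|^2)^{d/2}$, the map $f^0/u$ is within $\eta/2$ of the intended pattern on every box.

To bound $g/u$, cover $[0,2]^n$ by $O(d^{n/2})$ cubes of side $2/\sqrt d$. On such a cube, with centre $z$, the function $u_z/(1+|x|^2)^{d/2}$ has bounded $C^2$ norm in the variable $\sqrt d\,x$, by the formula in the proof of Lemma \ref{lem:peak}. As in (\ref{eq:sampling}), the corresponding $C^2$ norm of $g/(1+|x|^2)^{d/2}$ has bounded mean and bounded Lipschitz constant. It exceeds $\eta T/2$ on some cube with probability $O(d^{n/2}e^{-cT^2})$, which tends to $0$. Passing to the scale $\kappa\ge\sqrt d$ does not increase these norms. \qed
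\end{proof}

\subsection{The lower bounds}

Define sets of linear forms by
\[
\Omega_1=\{y_1\},\qquad\Omega_j=\{y_j\pm\omega/4:\ \omega\in\Omega_{j-1}\}.
\]
All these forms have modulus at most $\frac43$ on a box. A \emph{wall of type} $\omega\in\Omega_j$ in a box of $\R^j$ is the graph $y_j=\theta(y_1,\dots,y_{j-1})$ of an analytic function on $[-1,1]^{j-1}$ which is within $O(\eta)$, in the $C^1$ norm, of the linear function with graph $\omega=0$. We take $\eta$ small, so that in particular $|\theta|<\frac12$.

Let $\theta_\pm$ be walls of types $y_j\pm\omega/4$ in the same box. Then $2(\theta_--\theta_+)$ is $C^1$-close to $\omega$. Its zero set is therefore a wall of type $\omega$ in the box below, which we call their \emph{crossing}. Given a CAD, call a wall in $\R^j$ \emph{forced} if it meets no open cell of the induced CAD of $\R^j$.

\begin{lemma}
\label{lem:forced}
The crossing of two forced walls is forced.
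\end{lemma}
\begin{proof}
Suppose a point of the crossing lies in an open cell. Over that cell both walls lie in the union of the sections. These are finitely many disjoint continuous graphs, so near the point both walls coincide with the same section. But $\theta_--\theta_+$ has non-zero gradient. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:lower}]
A CAD solving (S) is truth-invariant for $f_1=0$, and $v$ is the same for the two problems. So it suffices to treat (T). Let $\mathbf s\in\{\pm1\}^{m-\ell}$ be signs that make $\Phi$ true. Almost surely the solution set has dimension at most $k$. Fix any truth-invariant CAD.

\emph{Patterns.}
For $\omega\in\Omega_{k+1}$ we use the \emph{sheet} pattern $(\omega,y_{k+2},\dots,y_n,\mathbf s)$. In a box showing it, the solution set is a graph over $[-1,1]^k$, by the contraction mapping and implicit function theorems. The projection of this graph to $\R^{k+1}$ is a wall of type $\omega$. It is forced, because the projection of the solution set is a union of cells of dimension at most $k$.

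If $\ell=1$ and $n\ge2$ we also use the \emph{fold} patterns $(y_n^2-\omega,\mathbf s)$ for $\omega\in\Omega_{n-1}$. In a box showing one, $f_1/u$ is strictly convex in $y_n$. Its minimum over $y_n$ is attained near $y_n=0$ and is $C^1$-close to $-\omega$. The zero set of the minimum is a wall of type $\omega$. It is analytic, being the projection of $f_1=\partial_nf_1=0$, a system which is non-degenerate in $y_{n-1},y_n$.

This wall is also forced. If one of its points lay in an open cell, the solution above that point would lie on a section contained in $\{f_1=0\}$. There would then be solutions in the box over all nearby points of its base. But the minimum is positive at some of those points.

Take $f^0$ and $\kappa$ from Lemma \ref{lem:rich}, and assume that $f$ is rich. After reducing $c$, we may assign to each pattern at least $cK$ boxes in every column that show it, with no box assigned twice.

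\emph{Numbers of walls.}
For now we count walls by their constructions. We claim that for $1\le j\le k$ each box of $\R^j$ contains at least $cK^{e_j}$ forced walls of each type. Let first $j=k$, so that $e_k=2\ell-1$. If $\ell=1$ the folds provide the walls. If $\ell\ge2$, each box of $\R^{k+1}$ contains at least $cK^{\ell-1}$ sheet walls of each type. Taking crossings in the $K$ boxes above a box of $\R^k$ gives $cK^{2\ell-1}$ walls. The same step, with Lemma \ref{lem:forced}, passes from $e_j$ to $e_{j-1}=2e_j+1$. This proves the claim.

Hence for $j\le k$ there are at least $cK^{e_j+1}$ forced walls in $\R^j$, of any one type, over each box of $\R^{j-1}$. Over each box of $\R^k$ there are at least $cK^\ell$ sheet walls of any one type.

\emph{The walls are almost surely distinct.}
Each construction is a binary tree whose leaves are boxes of $\R^n$. Given the type of the wall, each position of a leaf requires its own pattern. So if two constructions of the same type differ, some box $B$ is used exactly once in the first and not at all in the second. Suppose they give walls $\theta,\theta'$ in the same box.

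On the open set of real inputs for which the leaves show their patterns, $\theta(0)$ and $\theta'(0)$ are analytic in $f$. Each is determined by a non-degenerate system of equations in the values and first derivatives of $f$ at one point of each leaf. Let $p$ be the point in $B$, and suppose the wall arising from $B$ lies in $\R^i$. Choose a real $h\in\FF_d$ with the same value and first derivatives as $\partial f/\partial x_i$ at $p$, and with zero value and first derivatives at all the other points.

When $f$ moves in the direction $h$, the wall arising from $B$ moves with non-zero speed at the point concerned. The walls of the other leaves have speed zero at theirs. A crossing has non-zero speed if exactly one of its two walls does, and speed zero if neither does. Thus $D_h\theta(0)\ne0=D_h\theta'(0)$. So $\theta(0)=\theta'(0)$ only on a null set. For each $d$ there are finitely many assignments and constructions, so almost surely no such coincidence occurs.

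\emph{Counting cells.}
Let $o_j$ be the number of open cells of $\R^j$ that meet the interior of a box, with $o_0=1$. Take such a cell of $\R^{j-1}$. The walls over the box are distinct and analytic, so they have distinct heights over some point of the cell inside the box. Each of these heights lies on a section. The sector just above it is an open cell meeting the interior of a box. Therefore
\[
o_{k+1}\ge cK^\ell\prod_{j=1}^kK^{e_j+1}=cK^v\ge c\delta^{\,v}.
\]
The CAD of $\R^n$ has at least $o_{k+1}$ cells. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:iterated}]
We first check, by induction on $t$, that $E_i^{(t)}$ is non-zero for generic input. The pivots $E_1^{(0)},\dots,E_t^{(t-1)}$ are non-zero. By the substitution argument of Lemma \ref{lem:correct} they have constant leading coefficients. They do not involve $f_i$, so setting $f_i=1$ turns $E_i^{(t)}$ into a non-zero constant. In particular $E\ne0$ almost surely.

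Apply Lemma \ref{lem:rich} to the patterns
\[
(y_n+\omega/4,\ y_n-\omega/4,\ \dots,\ y_n-\omega/4),\qquad\omega\in\Omega_{n-1}.
\]
In a box showing one of them, the crossing of $f_1=0$ with $f_i=0$ is a wall of type $\omega$ on which $E_i^{(1)}$ vanishes.

We claim that for $1\le t<i\le\ell$, each box of $\R^{n-t}$ contains at least $cK^{2^t-1}$ walls of each type on which $E_i^{(t)}$ vanishes. We have just seen this for $t=1$. For the inductive step, cross the walls of $E_t^{(t-1)}$ of type $y_{n-t+1}+\omega/4$ with those of $E_i^{(t-1)}$ of type $y_{n-t+1}-\omega/4$. The resultant vanishes on each crossing, and the exponent becomes $2(2^{t-1}-1)+1=2^t-1$.

Put $\ell'=2^{\ell-1}$. Each box of $\R^{k+1}$ thus contains at least $cK^{\ell'-1}$ walls of each type inside $\{E=0\}$. They are forced in any CAD sign-invariant for $E$. The last three steps of the previous proof now apply with $\ell'$ in place of $\ell$, the leaves being the boxes with their walls in $\R^{n-1}$. They give at least $cK^{\ell'(2^{k+1}-1)}=cK^{2^n-2^{\ell-1}}$ cells, where $K\ge c\sqrt d$. \qed
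\end{proof}

\section{Discussion}
\label{sec:discussion}

For fixed $n$ and $m$, Kostlan noise replaces $d$ by $\delta$ in the bound $O(d^v)$ on the size of a CAD for generic input. The new bound is sharp on average, and for the worst input at every relative noise level $\sigma\le1$. In these settings no refinement of projection or lifting can improve the expected size of the output of Algorithm \ref{alg:cad} by more than a constant factor. Theorems \ref{thm:upper} and \ref{thm:iterated} also show that avoiding iterated resultants, as proposed in \cite{ED16}, lowers the exponent of the average size whenever $\ell\ge3$. Some questions remain.

\begin{itemize}
\item Can the running time be reduced in the same way?
\end{itemize}
Algorithm \ref{alg:cad} still computes projection polynomials of full degree. Our proof suggests working with local approximations instead. However, exact coincidences between roots would then have to be certified.

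\begin{itemize}
\item How do the constants depend on $n$ and $m$?
\end{itemize}
We have not estimated them. Our results therefore say nothing about fixed small degree and growing $n$.

\begin{itemize}
\item What happens for other kinds of random input?
\end{itemize}
The noise used here is dense and Gaussian, and it destroys any sparsity or special position in $f^0$. Lemmas \ref{lem:witness} and \ref{lem:support} apply to every distribution with a density. The counting argument and the lower bounds use the Kostlan weights.

\end{document}
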